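\documentclass{article}
\usepackage[letterpaper, textwidth=5.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}

\title{On the smallest eigenvalue of the Gram matrix of
asymmetrically-weighted Hermite functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_N$ be the Gram matrix in $L^2(\mathbb R)$ of the first $N+1$
asymmetrically-weighted (AW) Hermite functions, and let $\lambda_N$ be its
smallest eigenvalue. We give a short, self-contained proof that
\[
 \lambda_N\sim\frac{8\sqrt{3\pi}}{27}\,N^{1/2}\,3^{-N}
 \qquad (N\to\infty).
\]
This decay law was stated by R.~Dai with the constant $2\sqrt{3\pi}/9$,
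which must be multiplied by $4/3$ because even and odd indices decouple.
The proof uses a Gaussian integral, the trinomial theorem and one
elementary Laplace estimate. The same Gaussian integral gives, in a few
lines each, the known formulas for the entries, the Cholesky factors and
the inverse of $A_N$, and for the Schur complement of $A_{N-1}$ in $A_N$.
\end{abstract}

\tableofcontents

\section{Introduction}

Hermite polynomials are a basic tool for approximating functions on the
real line. For $n\in\mathbb N=\{0,1,2,\dots\}$ they are given by
\begin{equation}\label{eq:rodrigues}
 H_n(x)\,e^{-x^2}=\Bigl(-\frac{d}{dx}\Bigr)^n e^{-x^2}.
\end{equation}
For a fixed scale $T>0$, the AW Hermite functions
\begin{equation}\label{eq:psi}
 \psi_n(v)=\bigl(2^n n!\sqrt{\pi T}\bigr)^{-1/2}
 H_n\bigl(v/\sqrt T\bigr)\,e^{-v^2/T}
\end{equation}
are orthonormal for the measure $e^{v^2/T}dv$. For Lebesgue measure they
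have a nontrivial Gram matrix $A=(a_{mn})_{m,n\ge0}$, where
\[
 a_{mn}=\int_{\mathbb R}\psi_m(v)\psi_n(v)\,dv .
\]
Given an infinite matrix $M$, we write $M_N$ for its block with indices
$0,\dots,N$. Our subject is the smallest eigenvalue $\lambda_N$ of $A_N$.
We prove that, as $N\to\infty$,
\begin{equation}\label{eq:main}
 \frac1{\lambda_N}\sim\frac98\,\tau_N,\qquad
 \tr A_N^{-1}\sim\frac32\,\tau_N,\qquad
 \text{where }\ \tau_N:=\sqrt{\frac{3}{\pi N}}\;3^N .
\end{equation}

The question comes from plasma physics. Discretizations of the Vlasov
equation by AW Hermite functions have good conservation properties, but
they can be unstable \cite{holloway,schumer}. Dai and Despr\'es
\cite{daidespres} restored $L^2$ stability for linear transport by working
with the matrix $A$. They computed its entries and, in effect, the columns
of the matrix $Z$ used below. A Galerkin scheme for the Vlasov--Poisson
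system followed in \cite{daigalerkin}. In such a scheme,
$\lambda_N^{-1/2}$ is the best constant with which the $L^2$ norm of a
truncated expansion controls the Euclidean norm of its coefficients.

The closest earlier work is that of Dai \cite{dai}, where $A_N$ is called
$A_{11}^N$. That paper finds the Cholesky factors of $A$, their inverses,
the Schur complement, and the trace asymptotics in \eqref{eq:main}. Its
main asymptotic statement \cite[Lemma~5.1]{dai} is that
$1/\lambda_N\sim\tr A_N^{-1}\sim\frac32\tau_N$. The order of magnitude is
right, but the first equivalence is false by a factor $3/4$; see
Remark~\ref{rem:constant}. We therefore prove the statement with its
constant corrected, and we reprove the factorization on which it rests.
The argument of \cite{dai} factors $A$ through two changes of polynomial
basis, estimates the trace by Stirling's formula and the replacement of a
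sum by an integral, and then expands the entries of $A_N^{-1}$ in a growing
window of indices. Here the factorization is read off from a generating
function, and one exact formula (Lemma~\ref{lem:overlap}) replaces both
asymptotic computations.

Our general strategy is the classical one for Hankel moment matrices, due
to Szeg\H o \cite{szego}; see also \cite{widomwilf,chenlawrence,bci}. One
studies the inner products of the coefficient vectors of an orthonormal
system, and bounds $1/\lambda_N$ above by a trace and below by a Rayleigh
quotient. The use of generating functions for Hermite integrals is also
classical (see, e.g., \cite{babusci}). The function $\Psi$ below appears
in \cite[Section~3.3]{dai}, where a Bargmann transform identifies the
triangular factor and its inverse with $\exp(\mp\frac14\partial_z^2)$. We
use the transposes of these operators, for which no transform is needed.
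Finally, Lemma~\ref{lem:overlap} is an instance, in integral form, of the
known relation between Taylor coefficients of a Gaussian in two variables
and associated Legendre functions \cite{dodonov}. None of these works is
needed to check the proofs.

Section~\ref{sec:hermite} computes the generating function of $A$, and
Section~\ref{sec:infinite} extracts the explicit formulas from it.
Section~\ref{sec:finite} writes $A_N^{-1}$ as a sum of matrices of rank
one. Section~\ref{sec:decay} proves \eqref{eq:main} and evaluates the Schur
complement, and Section~\ref{sec:conclusion} sums up. The Laplace estimate
is in Appendix~\ref{sec:technical}.

\section{Hermite functions}\label{sec:hermite}

Put $e_n(t)=t^n/\sqrt{n!}$.

\begin{lemma}[Generating function]\label{lem:generating}
We have
\begin{equation}\label{eq:generating}
 \sum_{m,n\ge0}a_{mn}\,e_m(s)\,e_n(t)=2^{-1/2}\,e^{-(s-t)^2/4}.
\end{equation}
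\end{lemma}

\begin{proof}
Let $\Psi(v,t)=(\pi T)^{-1/4}\exp\bigl(-(v/\sqrt T-t/\sqrt2)^2\bigr)$.
By \eqref{eq:rodrigues} and \eqref{eq:psi},
$\partial_t^n\Psi(v,0)=\sqrt{n!}\,\psi_n(v)$. Completing the square gives
\[
 \int_{\mathbb R}\Psi(v,s)\Psi(v,t)\,dv=2^{-1/2}\,e^{-(s-t)^2/4}.
\]
For $|s|,|t|\le1$, each derivative of the integrand in $s,t$ is
$O(e^{-v^2/T})$, so we may differentiate under the integral. Hence
$\partial_s^m\partial_t^n$ of the right side equals $\sqrt{m!\,n!}\,a_{mn}$
at the origin, and \eqref{eq:generating} is its Taylor expansion.
\end{proof}

In particular, $A$ does not depend on $T$.

\section{Infinite Gram matrix}\label{sec:infinite}

\subsection{Coefficients}

\begin{proposition}\label{prop:entries}
The entry $a_{mn}$ vanishes when $m+n$ is odd. When $m+n=2p$,
\[
 a_{mn}=(-1)^{(m-n)/2}\,2^{-2p-1/2}\,\frac{(2p)!}{p!\,\sqrt{m!\,n!}} .
\]
\end{proposition}

\begin{proof}
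The right side of \eqref{eq:generating} has no terms of odd degree. Its
part of degree $2p$ is $2^{-1/2}(-1/4)^p(s-t)^{2p}/p!$, which we expand by
the binomial theorem.
\end{proof}

\subsection{Cholesky decomposition}

Define $D=\operatorname{diag}(2^{-j-1/2})_{j\ge0}$, and define
$Z=(z_{jn})$ and $L=(l_{nj})$ by
\begin{equation}\label{eq:ZL}
 z_{jn}=\sqrt{\frac{n!}{j!}}\;\frac1{4^k\,k!},\qquad
 l_{nj}=(-1)^k z_{jn}\qquad\text{if } n=j+2k,\ k\in\mathbb N,
\end{equation}
all other entries being zero. Both $L$ and $Z^\top$ are unit lower
triangular, and the exponential series gives
\begin{equation}\label{eq:mult}
 e^{-t^2/4}e_j(t)=\sum_n l_{nj}\,e_n(t),\qquad
 e^{t^2/4}e_j(t)=\sum_n z_{jn}\,e_n(t).
\end{equation}

\begin{proposition}\label{prop:cholesky}
We have $A=LDL^\top$ and $A_N=L_ND_NL_N^\top$ for all $N$. These are the
only such factorizations with a unit lower triangular factor and a diagonal
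factor.
\end{proposition}

\begin{proof}
Expanding the middle factor of
$e^{-(s-t)^2/4}=e^{-s^2/4}\,e^{st/2}\,e^{-t^2/4}$, we get
\[
 2^{-1/2}e^{-(s-t)^2/4}
 =\sum_{j\ge0}2^{-j-1/2}
 \bigl(e^{-s^2/4}e_j(s)\bigr)\bigl(e^{-t^2/4}e_j(t)\bigr).
\]
By \eqref{eq:generating} and \eqref{eq:mult}, this says that
$a_{mn}=\sum_{j\le\min(m,n)}l_{mj}\,2^{-j-1/2}\,l_{nj}$, which gives both
identities. Each $A_N$ is thus positive definite, and uniqueness follows
from that of the Cholesky factors of $A_N$.
\end{proof}

\subsection{Inverse}

\begin{proposition}\label{prop:inverse}
We have $LZ^\top=Z^\top L=I$ and, for all $N$,
\begin{equation}\label{eq:inverse}
 A_N^{-1}=Z_ND_N^{-1}Z_N^\top .
\end{equation}
Moreover, $Z\bigl(D^{-1}Z^\top(Ax)\bigr)=x$ for every finitely supported
sequence $x$.
\end{proposition}

\begin{proof}
By \eqref{eq:mult}, $L$ and $Z^\top$ represent multiplication of formal
power series by $e^{-t^2/4}$ and by $e^{t^2/4}$. So they are mutually
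inverse, and by triangularity so are $L_N$ and $Z_N^\top$. This gives
\eqref{eq:inverse}. Finally, $D^{-1}Z^\top(Ax)=L^\top x$ is finitely
supported, and $ZL^\top x=x$.
\end{proof}

The last assertion is the meaning we give to the formula
$A^{-1}=ZD^{-1}Z^\top$ of \cite{dai}. It cannot be read entrywise, since
the $(0,0)$ entry would be the divergent series
$\sqrt2\sum_k\binom{2k}{k}4^{-k}$.

\section{Finite Gram matrix}\label{sec:finite}

Let $u_n=2^{n/2+1/4}(z_{jn})_{j\ge0}$ be the $n$th column of $ZD^{-1/2}$.
It is supported on the indices $j\le n$ that have the parity of $n$, so we
may regard it as a vector of $\mathbb R^{N+1}$ for any $N\ge n$. Then
\eqref{eq:inverse} reads
\begin{equation}\label{eq:rankone}
 A_N^{-1}=\sum_{n=0}^N u_nu_n^\top .
\end{equation}
The Euclidean inner products of these vectors can be computed exactly.

\begin{lemma}\label{lem:overlap}
For integers $0\le r\le p$,
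\begin{equation}\label{eq:overlap}
 \langle u_{p+r},u_{p-r}\rangle
 =\frac{\sqrt{(p+r)!\,(p-r)!}}{p!}\cdot\frac{\sqrt2}{2\pi}
 \int_{-\pi}^{\pi}(2+\cos\theta)^p\cos r\theta\,d\theta .
\end{equation}
Consequently, for each fixed $r\in\mathbb N$,
\begin{equation}\label{eq:limit}
 \langle u_n,u_{n-2r}\rangle\sim3^{-r}\tau_n\qquad(n\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
An index $j$ contributes to the inner product when $p+r=j+2k$ and
$p-r=j+2l$ with $k,l\in\mathbb N$. These conditions mean that $j+k+l=p$ and
$k-l=r$. So \eqref{eq:ZL} gives
\[
 \langle u_{p+r},u_{p-r}\rangle
 =\sqrt2\,\frac{\sqrt{(p+r)!\,(p-r)!}}{p!}
 \sum_{\substack{j+k+l=p\\ k-l=r}}\frac{p!}{j!\,k!\,l!}\,2^{j-k-l}.
\]
By the trinomial theorem, the sum is the coefficient of $e^{ir\theta}$ in
\[
 \bigl(2+\tfrac12e^{i\theta}+\tfrac12e^{-i\theta}\bigr)^p=(2+\cos\theta)^p,
\]
which proves \eqref{eq:overlap}.

Now fix $r$ and let $p=n-r\to\infty$. The square of the first factor in
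\eqref{eq:overlap} is $\prod_{k=1}^r\frac{p+k}{p-r+k}$, which tends to $1$.
The second factor is asymptotic to $\tau_p$ by Laplace's method
(Lemma~\ref{lem:laplace}), and $\tau_{n-r}\sim3^{-r}\tau_n$.
\end{proof}

\section{Decay properties of the finite Gram matrix}\label{sec:decay}

\subsection{Smallest eigenvalue}

\begin{theorem}\label{thm:main}
As $N\to\infty$, we have $\tr A_N^{-1}\sim\frac32\tau_N$ and
$1/\lambda_N\sim\frac98\tau_N$. Thus
\[
 \lambda_N\sim\frac{8\sqrt{3\pi}}{27}\,N^{1/2}\,3^{-N}.
\]
\end{theorem}

\begin{proof}
Let $S_N=\sum_{0\le r\le N/2}u_{N-2r}u_{N-2r}^\top$, and let $\mu_N$ be its
largest eigenvalue. By \eqref{eq:rankone}, $A_N^{-1}=S_N+S_{N-1}$ for
$N\ge1$. The two terms act on coordinates of opposite parity, so
\begin{equation}\label{eq:max}
 1/\lambda_N=\max(\mu_N,\mu_{N-1}).
\end{equation}
Since $S_N$ is positive semidefinite, $\mu_N$ lies between the Rayleigh
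quotient of $S_N$ at $u_N$ and the trace of $S_N$:
\begin{equation}\label{eq:sandwich}
 \sum_{0\le r\le N/2}\frac{\langle u_N,u_{N-2r}\rangle^2}{\|u_N\|^2}
 \;\le\;\mu_N\;\le\;
 \sum_{0\le r\le N/2}\|u_{N-2r}\|^2 .
\end{equation}
Divide by $\tau_N$. By \eqref{eq:limit}, the $r$th term of either sum then
tends to $9^{-r}$.

We may pass to the limit term by term. Indeed, \eqref{eq:limit} gives
$\|u_n\|^2\le C\,3^n/\sqrt{n+1}$ for all $n\ge0$. Since
$N\le(k+1)(N-k+1)$ for $0\le k\le N$, it follows that
\begin{equation}\label{eq:dominate}
 \|u_{N-k}\|^2/\tau_N\le C'\sqrt{k+1}\;3^{-k}\qquad(0\le k\le N),
\end{equation}
where $C$ and $C'$ are absolute constants. This summable bound controls the
terms on the right of \eqref{eq:sandwich}, and by the Cauchy--Schwarz
inequality also those on the left. Hence
\[
 \mu_N/\tau_N\longrightarrow\sum_{r\ge0}9^{-r}=\frac98 .
\]
Then $\mu_{N-1}/\tau_N\to\frac38$, and \eqref{eq:max} gives
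$1/\lambda_N\sim\frac98\tau_N$. In the same way, \eqref{eq:rankone},
\eqref{eq:limit} and \eqref{eq:dominate} give
\[
 \frac{\tr A_N^{-1}}{\tau_N}=\sum_{k=0}^N\frac{\|u_{N-k}\|^2}{\tau_N}
 \longrightarrow\sum_{k\ge0}3^{-k}=\frac32 . \qedhere
\]
\end{proof}

\begin{remark}\label{rem:constant}
The equivalence $1/\lambda_N\sim\tr A_N^{-1}$ of \cite[Lemma~5.1]{dai} can
also be refuted without asymptotics. Since $1\le2+\cos\theta\le3$, formula
\eqref{eq:overlap} with $r=0$ gives
$\|u_{n-1}\|^2\le\|u_n\|^2\le3\|u_{n-1}\|^2$. For odd $N$, summing over odd
$n\le N$ yields $\tr S_{N-1}\le\tr S_N\le3\tr S_{N-1}$. By \eqref{eq:max},
\[
 1/\lambda_N\le\tr S_N\le\tfrac34\tr A_N^{-1}
 \qquad\text{for every odd }N.
\]

Two steps of the argument in \cite{dai} fail. First, the relation
$(A_N^{-1})_{mn}^2\sim(A_N^{-1})_{mm}(A_N^{-1})_{nn}$ is applied regardless
of parity, although $(A_N^{-1})_{mn}=0$ when $m+n$ is odd. Second, the test
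vector is supported on the indices $j\ge N-\alpha N^{1/4}$, with $\alpha$
fixed. By \eqref{eq:ZL} and \eqref{eq:inverse},
$(A_N^{-1})_{jj}\le2^{N+3/2}N^{N-j}$, so these indices contribute at most
$2^{N+o(N)}$ to a trace of size $3^{N+o(N)}$. With $u_N$ as the test
vector, no window has to be chosen.
\end{remark}

\subsection{Schur complement}

\begin{proposition}\label{prop:schur}
For $N\ge1$, the Schur complement of $A_{N-1}$ in $A_N$ equals
$2^{-N-1/2}$.
\end{proposition}

\begin{proof}
This scalar is $\det A_N/\det A_{N-1}$, which equals
$\det D_N/\det D_{N-1}$ by Proposition~\ref{prop:cholesky}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The explicit formulas for the Gram matrix all come from the kernel
$2^{-1/2}e^{-(s-t)^2/4}$. They express $A_N^{-1}$ as the sum of the matrices
$u_nu_n^\top$, whose norms grow by a factor tending to $3$ at each step.
Vectors $u_n$ with nearby indices of the same parity are asymptotically
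parallel, while those of opposite parity are orthogonal. The trace
therefore collects the series $1+\frac13+\frac19+\cdots=\frac32$, and the
largest eigenvalue collects only $1+\frac19+\frac1{81}+\cdots=\frac98$.

\appendix

\section{Technical lemma}\label{sec:technical}

\begin{lemma}\label{lem:laplace}
For fixed $r\in\mathbb N$ and $p\to\infty$,
\[
 \frac{\sqrt2}{2\pi}\int_{-\pi}^{\pi}(2+\cos\theta)^p\cos r\theta\,d\theta
 \sim\sqrt{\frac{3}{\pi p}}\;3^p=\tau_p .
\]
\end{lemma}

\begin{proof}
With $\theta=x/\sqrt p$, the left side becomes
\[
 \frac{\sqrt2}{2\pi}\,\frac{3^p}{\sqrt p}
 \int_{|x|\le\pi\sqrt p}
 \Bigl(1-\frac{1-\cos(x/\sqrt p)}{3}\Bigr)^p\cos\frac{rx}{\sqrt p}\,dx .
\]
The integrand tends pointwise to $e^{-x^2/6}$. Its absolute value is at
most $e^{-2x^2/(3\pi^2)}$, because $1-\cos\theta\ge2\theta^2/\pi^2$ on
$[-\pi,\pi]$. By dominated convergence the integral tends to $\sqrt{6\pi}$,
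and $\frac{\sqrt2}{2\pi}\sqrt{6\pi}=\sqrt{3/\pi}$.
\end{proof}

\end{document}
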